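\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\LL}{\mathbb L}
\newcommand{\ov}{\overline}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Phase retrieval for biharmonic waves from the intensity on a single closed surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biharmonic wave generated by one incident plane wave is known to be determined by its modulus on an open set. We prove that the modulus on an arbitrarily small piece of a single sphere or ellipsoid is enough, provided that the center lies outside the convex hull of the obstacle. The surface may surround the obstacle or lie beside it, and no wave number or incident direction is excluded. In the plane, a circle with the obstacle on one side determines every such wave if and only if its center lies outside the obstacle. To our knowledge these results are new for the Helmholtz equation as well. We also treat hyperplanes and closed algebraic surfaces, and we show that uniqueness can fail on analytic surfaces arbitrarily close to a sphere. Uniqueness for the phaseless inverse obstacle problem with surface data follows.

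\vspace{.15in}\noindent{\bf Keywords}: biharmonic wave equation, phase retrieval, holography, inverse obstacle scattering, Phragm\'en--Lindel\"of principle.
\end{abstract}

\section{Introduction}

Time-harmonic flexural waves in a thin plate satisfy $\Delta^2u-k^4u=0$. When the plane wave $u^i=e^{ikx\cdot d}$ meets an obstacle $D$, the total field has the form $u=u^i+u_H+u_M$, with a radiating Helmholtz part $u_H$ and an exponentially decaying modified Helmholtz part $u_M$. The direct problem is studied in \cite{BH,WY}, and uniqueness theorems for the inverse obstacle problem are given in \cite{DL,WY}. Since many detectors record only $|u|$, it is natural to ask on which sets the modulus determines the wave.

For the Helmholtz equation, Novikov \cite{N15} recovered the far field pattern from the behavior of $|u|$ along rays, and multipoint versions of his formulas can be found in \cite{NS22}. In \cite{N24} he proved that the intensity on an open part of a plane determines a radiating wave in $\R^3$. Nair and Novikov \cite{NN} proved the analogous theorem in $\R^2$ for a segment of a line that is not parallel to $d$. Two-point formulas on a plane were derived in \cite{NS26a}, and in \cite{NS26b} for a spherical reference wave. For biharmonic waves, Cheng and Xu \cite[Theorem 3.1]{CX} showed that $|u|$ on a nonempty open subset of the exterior of $D$ determines both $u_H$ and $u_M$. Their theorem is the starting point of the present paper. These uniqueness proofs all continue the data analytically to real infinity, so they give no information about data on a closed surface.

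The results on closed surfaces that we know of use other data. In \cite{N24b} the measured quantity is the imaginary part of a radiating wave, which itself solves the Helmholtz equation. In \cite{XZZ} the incident fields are superpositions of two point sources. Wang and Liao \cite{WL} use single point sources which range over the surface, and they find the phase from the singularity at the source.

Here we keep the single plane wave of \cite{CX} and replace the open set by a piece of a hypersurface $\Sigma\subset\R^m$, $m\ge2$. There are three contributions.

Firstly, let $\Sigma$ be an ellipsoid with $\ov D$ inside it or outside it. We prove that $|u|$ on any subset of $\Sigma$ of positive surface measure determines $u_H$ and $u_M$, provided that the center of $\Sigma$ is not in the convex hull of $\ov D$ (Theorem \ref{thm:ell}). This holds for every $k$ and $d$. Thus one real function on a patch determines a complex solution of a fourth order equation. For circles in the plane it suffices that the center is not in $\ov D$ (Theorem \ref{thm:circ}). No boundary condition is used, and taking $u_M=0$ gives the same statements for acoustic waves.

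Secondly, we treat other surfaces. Every closed algebraic surface has the same uniqueness property if it is small enough and is placed outside the convex hull of $\ov D$, apart from at most finitely many directions $d$ (Theorem \ref{thm:alg}). For hyperplanes we find exactly one ambiguity (Theorem \ref{thm:plane}), and it does not occur for fields scattered by obstacles. As a consequence, the obstacle and its boundary condition are determined by phaseless surface data (Theorem \ref{thm:inv}).

Thirdly, we show that hypotheses of this kind are needed. Uniqueness fails on every sphere centered in $\ov D$, so the condition on the center is exact for circles, and for spheres when $D$ is convex. It also fails on suitable analytic surfaces arbitrarily close to a sphere on which it holds. Non-uniqueness in holography is also the subject of the preprint \cite{NSnon}, which we have not been able to consult, and we claim no priority for the elementary example with a centered sphere.

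Our method is to go to infinity inside the complexification of $\Sigma$. There the terms of $|u|^2$ grow at different exponential rates, and a Phragm\'en--Lindel\"of argument separates them. Several ingredients come from earlier work. The complex continuation of potentials belongs to the theory of harmonicity hulls \cite{ACL}. Isolating the interference with a known reference wave by its complex growth is an idea used by Maretzke \cite{M15} for entire functions in the Fresnel approximation. The treatment of interior eigenvalues adapts the polynomial approximation argument of Khavinson and Shapiro \cite{KS}. Recovering $u_H$ first and $u_M$ afterwards follows \cite{CX}.

Section \ref{s2} formulates the problem and collects auxiliary facts. The analysis at complex infinity is carried out in Section \ref{s3}. The uniqueness theorems are proved in Section \ref{s4} and the counterexamples in Section \ref{s5}. Section \ref{s6} concludes the paper.

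\section{Problem formulation and preliminaries}\label{s2}

Fix $m\ge2$, $k>0$ and $d\in\Sp^{m-1}$. Let $D\subset\R^m$ be a nonempty bounded open set whose exterior $D^e=\R^m\setminus\ov D$ is connected. We call
\[
u=u^i+u_H+u_M,\qquad u^i(x)=e^{ikx\cdot d},
\]
an \emph{admissible wave} if $u_H,u_M\in C^\infty(D^e)$ satisfy
\begin{align}
\Delta u_H+k^2u_H&=0\quad\text{in }D^e,& r^{(m-1)/2}(\pa_ru_H-iku_H)&\to0,\label{eq:H}\\
\Delta u_M-k^2u_M&=0\quad\text{in }D^e,& u_M&\to0,\label{eq:M}
\end{align}
where the limits are uniform as $r=|x|\to\infty$. The total fields of the obstacle problems in \cite[Section 2]{CX} are admissible. Both parts are real analytic. They are determined by $u$, since $u_M=\frac12(u+k^{-2}\Delta u)$. A rigid change of coordinates preserves admissibility once $u$ is multiplied by a unimodular constant. We shall often use that a solution of \eqref{eq:H} or \eqref{eq:M} in all of $\R^m$ is zero, by Rellich's lemma \cite{CK} and the maximum principle, respectively.

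Throughout, $u_1$ and $u_2$ are admissible waves with the same $k$ and $d$, and their parts are $u_{j,H}$ and $u_{j,M}$. If $F$ is a quantity built from a wave, we write $[F]=F_1-F_2$.

Let $\Sigma\subset D^e$ be a connected real analytic hypersurface. A \emph{sampling set} is a set $\Gamma\subset\Sigma$ of positive surface measure. If $m=2$, we also allow any set with an accumulation point in $\Sigma$. Since $[|u|^2]$ is real analytic, $|u_1|=|u_2|$ on $\Gamma$ implies $|u_1|=|u_2|$ on $\Sigma$.

The dot product on $\C^m$ is bilinear, and we write $z=(z',z_m)$. Let $\LL$ be the Riemann surface of the logarithm. For $\kappa=-ik,k,ik$, with arguments $-\pi/2,0,\pi/2$, put
\[
\Psi_\kappa(\rho)=(2\pi)^{-m/2}(\kappa/\rho)^{m/2-1}K_{m/2-1}(\kappa\rho),\qquad\rho\in\LL,
\]
where $K_{m/2-1}$ is the modified Bessel function. Then $\Psi_\kappa(|x|)$ is a fundamental solution of $-\Delta+\kappa^2$, and $\Psi_{-ik}$ is the outgoing one. Also $\ov{\Psi_\kappa(\rho)}=\Psi_{\ov\kappa}(\rho)$ for $\rho>0$. By \cite[(10.40.2) and \S10.34]{DLMF}, for $|\rho|\ge1$ and any $A>0$,
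\begin{align}
|\Psi_\kappa(\rho)|&\le Ce^{-\re(\kappa\rho)}&&\text{if }|\arg(\kappa\rho)|\le 11\pi/8,\label{eq:est1}\\
|\Psi_\kappa(\rho)|&\le C_Ae^{k|\rho|}&&\text{if }|\arg\rho|\le A.\label{eq:est2}
\end{align}

Let $Y$ be any compact neighborhood of $\ov D$. Take a smooth function $\chi$ which is $0$ near $\ov D$ and $1$ outside $Y$. Then $f=-(\Delta+k^2)(\chi u_H)$ and $g=(-\Delta+k^2)(\chi u_M)$ are smooth and supported in $Y$. Uniqueness in $\R^m$ gives
\begin{equation}\label{eq:rep}
u_H(x)=\int_Y\Psi_{-ik}(|x-y|)f(y)\,dy,\qquad u_M(x)=\int_Y\Psi_k(|x-y|)g(y)\,dy,\qquad x\notin Y.
\end{equation}
The conjugates $\ov{u_H}$ and $\ov{u_M}$ are potentials of the same kind, with kernels $\Psi_{ik}$ and $\Psi_k$.

\begin{lemma}\label{lem:ext}
Suppose that $Y\subset\{y_m<0\}$, and let
\[
T=\{z\in\C^m:\re z_m>|\im z'|\}.
\]
For $z\in T$ and $y\in Y$, the number $(z-y)\cdot(z-y)$ is not in $(-\infty,0]$. Replacing $|x-y|$ by its principal square root $\rho(z,y)$ therefore extends $u_H,\ov{u_H},u_M,\ov{u_M}$ from $\{x_m>0\}$ to holomorphic functions $H,H^*,M,M^*$ on $T$.
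\end{lemma}

\begin{proof}
Write $z-y=(\alpha+i\beta,p+iq)$ with $\alpha,\beta\in\R^{m-1}$ and $p,q\in\R$, so that $p>|\beta|$. Then
\[
(z-y)\cdot(z-y)=|\alpha|^2-q^2+p^2-|\beta|^2+2i(\alpha\cdot\beta+pq).
\]
If the imaginary part is zero, then $|q|\le|\alpha|$, and the real part is positive.
\end{proof}

With $E(z)=e^{ikz\cdot d}$, the holomorphic extension of $[|u|^2]$ is
\begin{equation}\label{eq:W}
W=E^{-1}[H]+E[H^*]+E^{-1}[M]+E[M^*]+[HH^*]+[HM^*]+[H^*M]+[MM^*].
\end{equation}
We shall separate these terms by their growth. A \emph{wide sector} is a set
\[
\{s\in\LL:|s|\ge s_1,\ \phi_1\le\arg s\le\phi_2\},\qquad \phi_2-\phi_1>\pi.
\]
A function $F$, holomorphic near such a sector, \emph{has exponent} $\lambda\in\C$ if $|F(s)|\le C_\eps e^{\re(\lambda s)+\eps|s|}$ there for every $\eps>0$. Exponents add under multiplication. The next lemma is of a classical type; compare \cite[Chapter V]{Ti}.

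\begin{lemma}\label{lem:PL}
In a wide sector the following statements hold.

(a) If $F$ has exponent $0$ and decays exponentially on an interior ray, then $F=0$.

(b) If $F_1,\dots,F_n$ have distinct exponents $\lambda_1,\dots,\lambda_n$ and $\sum_jF_j=0$, then every $F_j$ is zero.
\end{lemma}

\begin{proof}
(a) Let $|F|\le Ce^{-c|s|}$ on $\arg s=\phi$, with $c>0$. Take $\psi\in(\phi,\phi+\pi)$ with $\psi\le\phi_2$. Choose $\lambda$ with $\re(\lambda e^{i\phi})=c$ and $\re(\lambda e^{i\psi})=-\eps$. The function $Fe^{\lambda s}$ is of exponential type, and it is bounded on the boundary of the subsector $\phi\le\arg s\le\psi$. By the Phragm\'en--Lindel\"of principle it is bounded inside. As $\eps>0$ is arbitrary, $F$ decays exponentially and uniformly in $\phi\le\arg s\le\psi'$ for each $\psi'<\psi$. Repeating this in both directions gives exponential decay in a closed half-plane. A nonzero bounded holomorphic function in a half-plane satisfies $\int\log|F|\,(1+t^2)^{-1}dt>-\infty$ along the boundary line. Hence $F=0$.

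(b) Discard the functions that are zero, and suppose that some remain. Choose an interior ray $\arg s=\phi$ on which $\re(\lambda_je^{i\phi})$ is largest for exactly one remaining index $j$. Then $e^{-\lambda_js}F_j=-\sum_{l\ne j}e^{-\lambda_js}F_l$ has exponent $0$ and decays exponentially on this ray. This contradicts (a).
\end{proof}

The last lemma of this section passes from the traces of the two parts to the parts themselves.

\begin{lemma}\label{lem:trace}
Let $v_H$ and $v_M$ satisfy \eqref{eq:H} and \eqref{eq:M}, and let both vanish on $\Sigma$. Then both vanish in $D^e$ in each of the following cases.

(a) $\Sigma$ is an ellipsoid with $\ov D$ in its interior.

(b) $\Sigma$ is a hyperplane with $\ov D$ strictly on one side.

(c) $\Sigma=\pa B$ for a bounded smooth domain $B$ with $\ov B\subset D^e$, and either $k^2$ is not a Dirichlet eigenvalue of $-\Delta$ in $B$, or $\Sigma$ is an ellipsoid.
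\end{lemma}

\begin{proof}
By analyticity it suffices to show that each function vanishes on an open set. For $v_M$, apply the maximum principle on the side of $\Sigma$ that does not contain $D$. For $v=v_H$, case (a) is uniqueness for the exterior Dirichlet problem. In case (b), odd reflection produces a radiating solution in $\R^m$. The first alternative of (c) is immediate.

It remains to consider a solid ellipsoid $B=\{P<0\}$, with $P$ quadratic. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection of $L^2(B)$ onto it. Let $\mathcal G$ be the inverse of the Dirichlet realization of $-\Delta$ in $B$. The map $p\mapsto\Delta(Pp)$ is injective on $\mathcal P_n$ by the maximum principle, so it is bijective. Thus $\mathcal G\mathcal P_n\subset\mathcal P_{n+2}$. From $v=k^2\mathcal Gv$ we obtain
\[
\|(I-\Pi_{n+2})v\|\le k^2\|(I-\Pi_{n+2})\mathcal G\|\,\|(I-\Pi_n)v\|.
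\]
The operator norm on the right tends to zero, because $\mathcal G$ is compact. Hence $\|(I-\Pi_n)v\|^{1/n}\to0$.

For every $R$ there is $C_R$ such that $\sup_{z\in\C^m,|z|\le R}|p(z)|\le C_R^{n+1}\|p\|_{L^2(B)}$ for $p\in\mathcal P_n$. This follows by expanding $p$ in Legendre polynomials on a cube in $B$. Therefore $\Pi_0v+\sum_n(\Pi_{n+1}v-\Pi_nv)$ converges to an entire function which equals $v$ in $B$. It solves the Helmholtz equation in $\R^m$ and equals $v$ in the connected set $D^e$. So it is radiating, and hence zero.
\end{proof}

\section{Phase retrieval at complex infinity}\label{s3}

In this section $\ov D\subset\{x_m<0\}$, and $Y\subset\{y_m<0\}$ is a compact convex neighborhood of $\ov D$. An \emph{escaping ray} is a real analytic curve
\[
z(s)=(s\theta,w(s)),\qquad s>s_0,\quad\theta\in\Sp^{m-2},
\]
such that $\re w(s)>0$ and $w$ is given for large $s$ by a convergent Puiseux series
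\begin{equation}\label{eq:puis}
w(s)=\omega s+\eta(s),\qquad \eta(s)=\sum_{j\ge1}c_js^{1-j/N}.
\end{equation}
Here $\Sp^0=\{\pm1\}$. The ray lies in $T$, and its \emph{direction} is $\xi=(\theta,\omega)\in\C^m$. Put
\[
Q_d(\xi)=(\xi\cdot d)\big(\xi\cdot\xi-(\xi\cdot d)^2\big).
\]

\begin{lemma}\label{lem:key}
Suppose that $W=0$ on an escaping ray whose direction satisfies $Q_d(\xi)\ne0$.

(a) We have $[H][H^*]=0$ on the ray.

(b) If $[H]=[H^*]=0$ on the ray, then $[M][M^*]=0$ on the ray.
\end{lemma}

\begin{proof}
\textbf{Step 1: Continuation in $s$.}
The series \eqref{eq:puis} converges for all $s\in\LL$ of large modulus. We claim that
\begin{equation}\label{eq:rho2}
(z(s)-y)\cdot(z(s)-y)=\sigma^2s^{2\gamma}q(y)^2(1+o(1)),\qquad|s|\to\infty,
\end{equation}
uniformly in $\arg s$ and $y\in Y$. Here $\sigma\ne0$, and $q$ is continuous and nonzero on $Y$ with $|\arg q|<\pi/4$.

If $\xi\cdot\xi\ne0$, this holds with $\sigma^2=\xi\cdot\xi$, $\gamma=1$ and $q=1$. If $\xi\cdot\xi=0$, then $\omega=\pm i$. With $y_\theta=y'\cdot\theta$, the left side of \eqref{eq:rho2} is then
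\[
(2\omega s+\eta-y_m-\omega y_\theta)(\eta-y_m+\omega y_\theta)+|y'|^2-y_\theta^2.
\]
If $\eta$ is unbounded, its leading term is a multiple of $s^\beta$ with $0<\beta<1$, and we take $\gamma=(1+\beta)/2$ and $q=1$. Otherwise $\eta$ has a limit $\eta_0$, and $\re\eta_0=\lim_{s\to+\infty}\re w(s)\ge0$. We then take $\gamma=1/2$ and let $q(y)$ be the principal square root of $\eta_0-y_m+\omega y_\theta$. This number has real part at least $-y_m>0$, so the claim holds. Note that $1/2\le\gamma<1$ whenever $\xi\cdot\xi=0$.

For large $s_1$ the set $[s_1,\infty)\times Y$ is connected. Hence the sign of $\sigma$ and the value of $\log\sigma$ can be chosen so that on this set
\begin{equation}\label{eq:logrho}
\log\rho(z(s),y)=\log\sigma+\gamma\log s+\log q(y)+\tfrac12\log(1+o(1)).
\end{equation}
The last factor is the one in \eqref{eq:rho2}, and the other logarithms are principal. Formula \eqref{eq:logrho} continues $\rho$, as a function with values in $\LL$, to all large $s\in\LL$. The potentials $H_j,H_j^*,M_j,M_j^*$ on the ray continue with it, and the identity $W=0$ persists.

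\textbf{Step 2: The case $\xi\cdot\xi\ne0$.}
Use the wide sector $|\arg(\sigma s)|\le3\pi/4$. There $|\arg\rho|\le7\pi/8$ for large $|s|$, so \eqref{eq:est1} applies to all three kernels. Put $c=\xi\cdot d/\sigma$. The hypothesis $Q_d(\xi)\neq0$ says that $c\notin\{0,1,-1\}$. In units of $ik\sigma$, the functions $E,H,H^*,M,M^*$ have exponents $c,1,-1,i,i$. The eight terms of \eqref{eq:W} therefore have exponents
\[
1-c,\quad c-1,\quad i-c,\quad i+c,\quad 0,\quad i+1,\quad i-1,\quad 2i.
\]
Since $c\ne1$, the first number equals another one in the list only if
\[
c\in\{(1-i)/2,\ -i,\ 2-i,\ 1-2i\}.
\]
The second equals another one only if $c$ is the conjugate of one of these four values. These two cases exclude each other. Group the terms with equal exponents and apply Lemma \ref{lem:PL}(b). It gives $[H]=0$ or $[H^*]=0$, which proves (a). So far only $c\ne1$ has been used.

Under the hypothesis of (b), the identity $W=0$ becomes
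\begin{equation}\label{eq:W2}
E^{-1}[M]+E[M^*]+H_1[M^*]+H_1^*[M]+[MM^*]=0,
\end{equation}
and its terms have exponents
\begin{equation}\label{eq:exp2}
i-c,\quad i+c,\quad i+1,\quad i-1,\quad 2i.
\end{equation}
As $c\notin\{0,1,-1\}$, the first number is repeated only if $c=-i$, and the second only if $c=i$. Hence $[M]=0$ or $[M^*]=0$.

\textbf{Step 3: The case $\xi\cdot\xi=0$.}
Use the wide sector $|\arg s|\le3\pi/4$. There $\arg\rho$ is bounded and $|\rho|=O(|s|^\gamma)$ with $\gamma<1$. By \eqref{eq:est2}, all the potentials have exponent $0$, whereas $E^{\pm1}$ has exponent $\pm ik\,\xi\cdot d\ne0$. Lemma \ref{lem:PL}(b) shows that the coefficient of $E^{-1}$ in \eqref{eq:W} vanishes. Thus $[H]=-[M]$ for all large $s\in\LL$.

Now use the variable $\tau=\sigma s^\gamma\in\LL$, so that $\rho=\tau q(y)(1+o(1))$. Choose $\alpha$ with $\max_Y|\arg q|<\alpha<\pi/4$. By \eqref{eq:est1}, $[H]$ decays exponentially in $|\tau|$ for $\alpha\le\arg\tau\le\pi-\alpha$, and $[M]$ does so for $|\arg\tau|\le\pi/2-\alpha$. These sectors overlap, and their union has opening $3\pi/2-2\alpha>\pi$. Lemma \ref{lem:PL}(a) gives $[H]=[M]=0$, which proves both assertions.
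\end{proof}

We next connect escaping rays with the measurement surface. A \emph{truncated cone} is a set
\[
\mathcal C=\{s\theta:s>s_0,\ \theta\in\Theta\}\subset\R^{m-1},
\]
where $s_0>0$ and $\Theta$ is a small open cap in $\Sp^{m-2}$ (a single point if $m=2$). Let $P$ be a nonconstant polynomial with leading homogeneous part $P_0$. Define
\[
V=\{z\in\C^m:P(z)=0,\ \nabla P(z)\ne0\}.
\]
Let $\mathcal E(P)$ be the set of $d\in\Sp^{m-1}$ for which $P_0$ and $Q_d$ have a nonconstant common factor over $\C$.

\begin{lemma}\label{lem:exc}
The set $\mathcal E(P)$ is finite. It is empty if $P_0$ has no zero on $\Sp^{m-1}$.
\end{lemma}

\begin{proof}
Let $F$ be a common irreducible factor. If $F$ divides $\xi\cdot d$, its real zero set is $d^\perp$. Otherwise $F$ divides $\xi\cdot\xi-(\xi\cdot d)^2$. Then $F$ is homogeneous and invariant under translations along $d$, so its real zero set is exactly $\R d$. In both cases $F$ has a zero on $\Sp^{m-1}$ and determines $d$ up to sign. Finally, $P_0$ has only finitely many irreducible factors.
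\end{proof}

\begin{lemma}\label{lem:end}
Let $\Sigma\subset D^e$ be a connected real analytic hypersurface on which $P$ vanishes. Assume that $P_0(0,\dots,0,1)\ne0$ and $d\notin\mathcal E(P)$. Let $w$ be a real analytic, complex-valued function on a truncated cone $\mathcal C$. Suppose that its graph
\[
Z=\{(x',w(x')):x'\in\mathcal C\}
\]
lies in $V\cap T$ and can be joined to a point of $\Sigma$ by a path in $V\cap T$. If $|u_1|=|u_2|$ on $\Sigma$, then $[u_H]=[u_M]=0$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $X$ be the component of $V\cap T$ that contains $Z$. It is a complex manifold of dimension $m-1$, and it contains a nonempty open subset $\Sigma_0$ of $\Sigma$. Both $Z$ and $\Sigma_0$ are totally real submanifolds of $X$ of real dimension $m-1$. A holomorphic function that vanishes on either of them therefore vanishes on $X$. In particular $W=0$ on $Z$.

Up to a constant factor, $P$ is monic in $z_m$, and its degree in $z_m$ equals its total degree. So for each $\theta\in\Theta$ the algebraic function $w(s\theta)$ is $O(s)$. By Puiseux's theorem, $(s\theta,w(s\theta))$ is an escaping ray. Its direction $\xi_\theta$ satisfies $P_0(\xi_\theta)=0$.

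The homogeneous polynomials $P_0$ and $Q_d$ are coprime. Eliminating $\xi_m$, we find a nonzero homogeneous polynomial $S(\xi')$ in the ideal they generate. Hence $Q_d(\xi_\theta)\ne0$ whenever $S(\theta)\ne0$, which holds on a dense subset of $\Theta$.

By Lemma \ref{lem:key}(a) and continuity, $[H][H^*]=0$ on $Z$, and hence on $\Sigma_0$. On $\Sigma_0$ this product is $|[u_H]|^2$. So both $[H]$ and $[H^*]$ vanish on $\Sigma_0$, and hence on $Z$. In the same way Lemma \ref{lem:key}(b) now gives $|[u_M]|^2=0$ on $\Sigma_0$. Analyticity extends both conclusions to $\Sigma$.
\end{proof}

\section{Uniqueness of phase retrieval}\label{s4}

\subsection{Ellipsoids and circles}

The following theorem is our main result. It contains \cite[Theorem 3.1]{CX}, because $|u|$ on an open subset of $D^e$ determines $|u|$ in all of $D^e$.

\begin{theorem}[Ellipsoids]\label{thm:ell}
Let $m\ge2$, $k>0$ and $d\in\Sp^{m-1}$. Let $\Sigma\subset D^e$ be an ellipsoid such that $\ov D$ lies entirely inside or entirely outside it, and suppose that its center is not in $\conv\ov D$. If two admissible waves have the same modulus on a sampling set $\Gamma\subset\Sigma$, then they coincide in $D^e$.
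\end{theorem}

\begin{proof}
Choose coordinates so that $\ov D\subset\{x_m<0\}$ and the center is $(0,h)$ with $h>0$. Completing the square, we write $\Sigma$ as the zero set of
\[
P(x)=(x_m-h-\ell(x'))^2+A(x')-p,
\]
where $\ell$ is a real linear form, $A$ is a positive definite quadratic form and $p>0$. The gradient of $P$ vanishes in $\C^m$ only at the center, so $V=\{P=0\}$. The form $P_0$ is positive definite, so $\mathcal E(P)=\emptyset$ by Lemma \ref{lem:exc}.

Choose a truncated cone on which $\ell\ge0$ and $A>p$, and put
\[
w(x')=h+\ell(x')+i\sqrt{A(x')-p}.
\]
Then $\re w\ge h$, so the graph lies in $V\cap T$. Fix $\theta\in\Theta$ and decrease $s$ until $A(s\theta)=p$. The point $(s\theta,w(s\theta))$ stays in $V\cap T$ and arrives at a point of $\Sigma$. Lemma \ref{lem:end} gives $[u_H]=[u_M]=0$ on $\Sigma$, and Lemma \ref{lem:trace}(a) or (c) completes the proof.
\end{proof}

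For circles the convex hull can be replaced by the obstacle itself. By Theorem \ref{thm:center} below, the resulting condition is also necessary.

\begin{theorem}[Circles]\label{thm:circ}
Let $m=2$. Let $\Sigma\subset D^e$ be a circle such that $\ov D$ lies entirely inside or entirely outside it, and suppose that its center is not in $\ov D$. If two admissible waves have the same modulus on an infinite subset of $\Sigma$, then they coincide in $D^e$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\C$, and let $\Sigma=\{|x|=a\}$. For $t\in\C\setminus\{0\}$ put
\[
z(t)=\tfrac a2\big(t+t^{-1},\,-i(t-t^{-1})\big)\in\C^2.
\]
For $|t|=1$ this is the point $at\in\Sigma$. We have
\[
\rho^2:=(z(t)-y)\cdot(z(t)-y)=(at-y)(a/t-\ov y),\qquad E=\exp\big(\tfrac{ika}2(\ov d\,t+d/t)\big).
\]

\textbf{Step 1: Determining $u$ on $\Sigma$.}
Suppose that $\ov D$ is outside $\Sigma$. Since $D^e$ is connected, there is a path in $D^e\cap\{|x|\ge a\}$ from $\Sigma$ to infinity. Let $\Lambda$ be its image under $x\mapsto x/a$. If $\ov D$ is inside $\Sigma$, there is instead a simple path in $D^e\cap\{|x|\le a\}$ from $\Sigma$ to $0$, and we let $\Lambda$ be its image under $x\mapsto a/\ov x$. In both cases we may assume that $\Lambda$ eventually runs along the positive real axis.

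Take $Y$ in \eqref{eq:rep} so small that it avoids $0$ and the chosen path, and lies strictly on one side of $\Sigma$. Then $\rho^2\ne0$ on $\Lambda\times Y$. Starting with its real value on $|t|=1$, continue $\log\rho^2$ along $\Lambda$. For large $t$ we arrive at
\begin{equation}\label{eq:logc}
\log\rho^2=\log t+L(y)+\log\Big(1-\frac y{at}\Big)+\log\Big(1-\frac a{t\ov y}\Big),
\end{equation}
where $L$ is a continuous logarithm of $-a\ov y$ on $Y$. This formula extends to all large $t\in\LL$. The potentials continue accordingly, and we again denote them by $H,H^*,M,M^*$. The expression \eqref{eq:W} remains zero.

In the sector $|\arg t|\le3\pi/4$, the argument of $\rho$ is bounded and $|\rho|=O(|t|^{1/2})$. So the potentials have exponent $0$, while $E^{\pm1}$ has exponent $\pm ika\ov d/2$. Lemma \ref{lem:PL}(b) gives
\begin{equation}\label{eq:sum}
[H]+[M]=0\qquad\text{for all large }t\in\LL.
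\end{equation}
By continuation along $\Lambda$, this is equivalent to $[u_H]+[u_M]=0$ on $\Sigma$. Only this linear relation is used from now on.

\textbf{Step 2: A relation obtained from monodromy.}
Below, $\kappa$ runs over $\{-ik,k\}$. Put $v_{-ik}=[u_H]$ and $v_k=[u_M]$. By \eqref{eq:rep},
\[
v_\kappa(x)=\int_YK_0(\kappa|x-y|)f_\kappa(y)\,dy
\]
with smooth densities $f_\kappa$. There are entire functions $R_\kappa$ such that
\begin{equation}\label{eq:K0}
K_0(\kappa\rho)=-\tfrac12I_0(\kappa\rho)\log\rho^2+R_\kappa(\rho^2).
\end{equation}
Write $y=be^{i\vartheta}$ and $p_n(b)=(-1)^nI_n(\kappa a)I_n(\kappa b)$. Graf's addition formulas \cite[\S11.3]{Wa} read
\begin{align}
I_0(\kappa\rho)&=\sum_{n\in\Z}p_n(b)e^{in\vartheta}t^{-n},&&t\ne0,\label{eq:grafI}\\
K_0(\kappa\rho)&=\sum_{n\in\Z}K_n(\kappa a)I_n(\kappa b)e^{in\vartheta}t^{-n},&&|t|=1,\ b<a.\label{eq:grafK}
\end{align}
In particular, for $r>\max_Y|y|$,
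\begin{equation}\label{eq:series}
v_\kappa(re^{i\phi})=\sum_{n\in\Z}A_{\kappa,n}K_n(\kappa r)e^{-in\phi},\qquad A_{\kappa,n}=\int_YI_n(\kappa b)e^{in\vartheta}f_\kappa(y)\,dy.
\end{equation}
Replacing $t$ by $te^{2\pi i}$ adds $2\pi i$ to \eqref{eq:logc}. It follows from \eqref{eq:sum} and \eqref{eq:K0} that
\begin{equation}\label{eq:mono0}
\sum_\kappa\int_YI_0(\kappa\rho)f_\kappa\,dy=0.
\end{equation}
By \eqref{eq:grafI}, this means that
\begin{equation}\label{eq:mono}
\sum_\kappa I_n(\kappa a)A_{\kappa,n}=0,\qquad n\in\Z.
\end{equation}

\textbf{Step 3: The obstacle is inside $\Sigma$.}
Here \eqref{eq:series} holds on $\Sigma$, so we also have $\sum_\kappa K_n(\kappa a)A_{\kappa,n}=0$. For $n\ge0$, the system formed by this equation and \eqref{eq:mono} has determinant
\[
K_n(-ika)I_n(ka)-K_n(ka)I_n(-ika)=i^n\Big\{\frac{i\pi}2H_n^{(1)}I_n-(-1)^nK_nJ_n\Big\}(ka).
\]
The expression in braces has imaginary part $\frac\pi2J_n(ka)I_n(ka)$. If this is zero, then $J_n(ka)=0$, and the expression equals $\frac{i\pi}2H_n^{(1)}(ka)I_n(ka)\ne0$. So the determinant never vanishes. The system for $-n$ has the same coefficients. Hence all $A_{\kappa,n}$ are zero, and $v_\kappa=0$ in $D^e$.

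\textbf{Step 4: The obstacle is outside $\Sigma$.}
Fix $\mu$ with $a/\min_Y|y|<\mu<1$. We first prove that
\begin{equation}\label{eq:small}
\sum_\kappa K_n(\kappa a)A_{\kappa,n}=O(\mu^{|n|}),\qquad|n|\to\infty.
\end{equation}
For large $|t|$ let
\[
G(t)=-\frac12\sum_\kappa\int_YI_0(\kappa\rho)\log\Big(1-\frac y{at}\Big)f_\kappa\,dy.
\]
Insert \eqref{eq:logc} and \eqref{eq:K0} into \eqref{eq:sum}. The term with $\log t$ drops out by \eqref{eq:mono0}, and we get
\[
G(t)=\sum_\kappa\int_Y\Big\{\frac12I_0(\kappa\rho)\Big(L(y)+\log\Big(1-\frac a{t\ov y}\Big)\Big)-R_\kappa(\rho^2)\Big\}f_\kappa\,dy.
\]
The right side is holomorphic for $\mu\le|t|<\infty$. So the Laurent coefficient of $t^{-n}$ in $G$ is $O(\mu^n)$ as $n\to+\infty$. By \eqref{eq:grafI}, this coefficient is
\begin{equation}\label{eq:gn}
\sum_\kappa\int_Yg_{\kappa,n}(b)e^{in\vartheta}f_\kappa\,dy,\qquad g_{\kappa,n}(b)=\frac12\sum_{l\ge1}\frac{(b/a)^l}l\,p_{n-l}(b).
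\end{equation}

To evaluate $g_{\kappa,n}$, first let $0<b<a$, $\vartheta=0$ and $|t|=1$. Then $\rho^2=a^2(1-b/(at))(1-bt/a)$. Comparing Fourier coefficients in \eqref{eq:K0} and \eqref{eq:grafK} gives
\begin{equation}\label{eq:coef}
K_n(\kappa a)I_n(\kappa b)=g_{\kappa,n}(b)+\frac12\sum_{l\ge1}\frac{(b/a)^l}l\,p_{n+l}(b)-p_n(b)\log a+r_n(b),
\end{equation}
where $r_n(b)$ is the coefficient of $t^{-n}$ in $R_\kappa(a^2+b^2-ab(t+t^{-1}))$. On bounded sets of $b\in\C$ we have $|p_j(b)|\le C^{|j|+1}/(|j|!)^2$. So every term of \eqref{eq:coef} is entire in $b$, and \eqref{eq:coef} holds for all $b$. Its last three terms are $O(\mu^n)$ uniformly for bounded $b$, by the same bound and by Cauchy's estimate on $|t|=\mu$. Together with \eqref{eq:gn}, this proves \eqref{eq:small} for $n\to+\infty$. Applying the result to the reflected functions $v_\kappa(\ov x)$, whose sum also vanishes on $\Sigma$, proves it for $n\to-\infty$.

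Put $X_{\kappa,n}=K_n(\kappa a)A_{\kappa,n}$. Relations \eqref{eq:small} and \eqref{eq:mono} become
\[
X_{-ik,n}+X_{k,n}=O(\mu^{|n|}),\qquad\beta_{|n|}X_{-ik,n}+X_{k,n}=0,\qquad\beta_n=\frac{I_n(-ika)K_n(ka)}{K_n(-ika)I_n(ka)}.
\]
As $n\to\infty$, the series expansions of the Bessel functions give
\[
I_n(\zeta)=\frac{(\zeta/2)^n}{n!}\Big(1+\frac{\zeta^2}{4n}+O(n^{-2})\Big),\qquad K_n(\zeta)=\frac{(n-1)!}{2(\zeta/2)^n}\Big(1-\frac{\zeta^2}{4n}+O(n^{-2})\Big),
\]
locally uniformly in $\zeta\in\LL$. Thus $\beta_n=(-1)^n(1-k^2a^2/n+O(n^{-2}))$, and $|1-\beta_n|\ge c/n$ for large $n$, with $c>0$. It follows that $X_{\kappa,n}=O(|n|\mu^{|n|})$.

Moreover, $K_n(\kappa r)/K_n(\kappa a)=O((a/r)^{|n|})$ locally uniformly in $r>0$. So the series \eqref{eq:series} converges to a solution of $\Delta v=\kappa^2v$ in $r>\mu a$. By analytic continuation along the path of Step 1, its sum equals $v_\kappa$ in the annulus $\mu a<r<a$. Since $v_\kappa$ is a solution in the whole disk $r<a$, we obtain a solution in $\R^2$ which equals $v_\kappa$ for large $r$. Hence $v_\kappa=0$.
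\end{proof}

\subsection{Algebraic surfaces and hyperplanes}

Let $B$ be a bounded domain whose boundary $\Sigma$ is a connected real analytic hypersurface. We call $\Sigma$ \emph{algebraic} if a nonzero polynomial $P$ vanishes on it. Since $\Sigma$ is connected and analytic, we may take $P$ irreducible over $\C$. The polynomial with conjugate coefficients also vanishes on $\Sigma$, and two coprime polynomials cannot both vanish on a real hypersurface. So we may take $P$ real as well, and we do so.

\begin{theorem}[Algebraic surfaces]\label{thm:alg}
Let $\Sigma=\pa B$ be algebraic, and let $d$ lie outside the finite set $\mathcal E(P)$.

(a) Let $e\in\Sp^{m-1}$ satisfy $P_0(e)\ne0$. There is $R>0$, depending only on $\Sigma$ and $e$, with the following property. If $\ov D\subset\{x\cdot e<-R\}$ and $|u_1|=|u_2|$ on a sampling set in $\Sigma$, then $u_1=u_2$ on $\Sigma$. If moreover $k^2$ is not a Dirichlet eigenvalue of $B$, then $u_1=u_2$ in $D^e$.

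(b) Let $x_0\notin\conv\ov D$. For all sufficiently small $\eps>0$, the modulus on a sampling set in $x_0+\eps\Sigma$ determines an admissible wave in $D^e$.
\end{theorem}

\begin{proof}
(a) Rotate so that $e=(0,\dots,0,1)$. We may assume that $P$ is monic in $z_m$, of degree $n=\deg P$. Its discriminant $\delta(z')$ is a nonzero polynomial. The set $V'=\{P=0,\ \delta\ne0\}$ is contained in $V$, and it is path connected because $P$ is irreducible. It meets $\Sigma$, because the projection of $\Sigma$ to $\R^{m-1}$ has interior points.

The mean of the roots of $P(x',\cdot)$ is $h+\ell(x')$, with $h\in\R$ and a real linear form $\ell$. Choose a truncated cone $\mathcal C$ on which $\ell\ge0$ and $\delta\ne0$. For this it suffices to take a small cap whose closure avoids the zeros of the leading part of $\delta$ and lies in $\{\ell\ge0\}$, and to take $s_0$ large. As $\mathcal C$ is simply connected, the roots are real analytic functions $w_1,\dots,w_n$ on it.

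For fixed $\theta\in\Theta$, each function $\re w_j(s\theta)-h$ has a real Puiseux expansion. It is therefore zero or of constant sign for large $s$. The sum of these functions is nonnegative. So $\Theta$ is covered by the countably many relatively closed sets
\[
\{\theta\in\Theta:\re w_j(s\theta)\ge h\text{ for all }s\ge l\},\qquad1\le j\le n,\quad l\in\Z,\ l>s_0.
\]
By Baire's theorem, one of them has an interior point. After shrinking $\mathcal C$, we thus have a root $w$ with $\re w\ge h$ on $\mathcal C$.

Join the graph $Z$ of $w$ to $\Sigma$ by a path in $V'$. Choose $R>0$ so that $\re z_m-|\im z'|>-R$ on $Z$, on this path and on $\ov B$. None of these choices involves $k$, $d$ or $D$. After translation by $Re$, the hypotheses of Lemma \ref{lem:end} hold. Hence $[u_H]=[u_M]=0$ on $\Sigma$. The last assertion follows from Lemma \ref{lem:trace}(c).

(b) The unit vectors $e$ with $\max_{x\in\ov D}(x-x_0)\cdot e<0$ form a nonempty open set. Choose one with $P_0(e)\ne0$. In the variable $\tilde x=(x-x_0)/\eps$, the surface is $\Sigma$ and the wave number is $\eps k$. For small $\eps$ the obstacle lies in $\{\tilde x\cdot e<-R\}$, and $\eps^2k^2$ is below the first Dirichlet eigenvalue of $B$. Now apply (a).
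\end{proof}

The next theorem extends the results of \cite{N24,NN} for planes and lines to biharmonic waves and to all orientations. It includes lines parallel to $d$, which are excluded in \cite{NN}.

\begin{theorem}[Hyperplanes]\label{thm:plane}
Let $\Sigma$ be a hyperplane with $\ov D$ strictly on one side, and let $\Gamma\subset\Sigma$ be a sampling set. Then $|u_1|=|u_2|$ on $\Gamma$ if and only if either $u_1=u_2$ in $D^e$, or, for some $h\in\R$,
\begin{equation}\label{eq:twin}
\Sigma=\{x\cdot d=h\},\qquad u_{1,H}=u_{2,H}=0,\qquad u_{2,M}=e^{2ikh}\,\ov{u_{1,M}}\quad\text{in }D^e.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:twin} holds, then $u_2=e^{2ikh}\ov{u_1}$ on $\Sigma$, so the moduli agree.

For the converse, choose coordinates with $\ov D\subset\{x_m<0\}$ and $\Sigma=\{x_m=h_0\}$, $h_0>0$. The real rays $(s\theta,h_0)$ are escaping rays. They fall under Step 2 in the proof of Lemma \ref{lem:key}, with $\sigma=1$ and $c=\theta\cdot d'$. If $d'\ne0$, we use the rays with $c<0$. If $d'=0$, we use all rays. In either case they fill an open subset of $\Sigma$. Since $c\ne1$, that step gives $[u_H]=0$ on $\Sigma$, and Lemma \ref{lem:trace}(b) gives $[u_H]=0$ in $D^e$. Thus \eqref{eq:W2} holds, with the exponents \eqref{eq:exp2}.

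If $-1<c<0$, Lemma \ref{lem:key}(b) gives $[u_M]=0$ on the ray. If $c=-1$, the terms with exponent $i+1$ give $E^{-1}[M]+H_1[M^*]=0$. On the real ray this implies $|[u_M]|=|u_{1,H}|\,|[u_M]|$. Since $u_{1,H}\to0$, we again get $[u_M]=0$. Lemma \ref{lem:trace}(b) now settles the case $d'\ne0$.

If $d'=0$, then $c=0$, and Lemma \ref{lem:PL}(b) gives
\[
H_1[M^*]=0,\qquad E^{-1}[M]+E[M^*]=0,\qquad[MM^*]=0\qquad\text{on }\Sigma.
\]
Suppose that $u_1\ne u_2$. Then $[u_M]$ does not vanish identically on $\Sigma$. The first equation gives $u_{1,H}=0$ on $\Sigma$, and hence in $D^e$. The other two equations say that the functions $a_j=\ov{u^i}u_{j,M}$ have equal real parts and equal moduli on $\Sigma$. So $(a_2-a_1)(a_2-\ov{a_1})=0$, and analyticity gives $a_2=\ov{a_1}$. In the original coordinates $u^i=e^{ikh}$ on $\Sigma$. Applying Lemma \ref{lem:trace}(b) to $u_{2,M}-e^{2ikh}\ov{u_{1,M}}$ yields \eqref{eq:twin}.
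\end{proof}

\subsection{The inverse obstacle problem}

Let $m\in\{2,3\}$, and let $D_1,D_2$ be bounded $C^{3,\alpha}$ domains with connected exteriors. On $\pa D_j$ impose a boundary condition $\mathscr B_j$ which requires two of the four traces
\[
u,\quad\Delta u,\quad\pa_\nu u,\quad\pa_\nu\Delta u
\]
to vanish. These are the six conditions considered in \cite{CX}. Let $u_j(\cdot,d)$ be the total fields. We use \cite[Theorem 3.4]{CX}: if $|u_1(\cdot,d)|=|u_2(\cdot,d)|$ for all $d$ on a nonempty open subset of the unbounded component of the common exterior, then $D_1=D_2$ and $\mathscr B_1=\mathscr B_2$.

\begin{theorem}\label{thm:inv}
Suppose that $D_1\cup D_2\subset D$, where $D$ and $\Sigma$ are as in Theorem \ref{thm:ell}, \ref{thm:circ} or \ref{thm:plane}. Let $\Gamma\subset\Sigma$ be a sampling set. If
\[
|u_1(x,d)|=|u_2(x,d)|\qquad\text{for all }x\in\Gamma,\ d\in\Sp^{m-1},
\]
then $D_1=D_2$ and $\mathscr B_1=\mathscr B_2$.
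\end{theorem}

\begin{proof}
By the quoted result it suffices to show that $u_1(\cdot,d)=u_2(\cdot,d)$ in $D^e$ for each $d$. This follows from the three theorems once \eqref{eq:twin} is excluded.

Suppose that $u_{1,H}=0$, and write $v=u_{1,M}$. Then $u_1=v+u^i$ and $\Delta u_1=k^2(v-u^i)$. The condition $u_1=\Delta u_1=0$ would give $u^i=0$ on $\pa D_1$. The condition $\pa_\nu u_1=\pa_\nu\Delta u_1=0$ would give $d\cdot\nu=0$ on all of $\pa D_1$. Both are impossible. Each of the other four conditions gives $v=\pm u^i$ and $\pa_\nu v=\pm\pa_\nu u^i$ on $\pa D_1$, with independent constant signs. Green's formula then yields
\[
\int_{\R^m\setminus\ov{D_1}}\big(|\nabla v|^2+k^2|v|^2\big)dx=-\int_{\pa D_1}\ov v\,\pa_\nu v\,ds=\pm ik\int_{\pa D_1}d\cdot\nu\,ds=0.
\]
This contradicts $|v|=1$ on $\pa D_1$.
\end{proof}

\section{Non-uniqueness of phase retrieval}\label{s5}

The examples in this section are admissible waves. We do not claim that they are total fields of obstacles with one of the six boundary conditions.

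\begin{theorem}\label{thm:center}
Let $\Sigma\subset D^e$ be a sphere whose center lies in $\ov D$. Then infinitely many admissible waves with $u_M=0$ have modulus $1$ on $\Sigma$.
\end{theorem}

\begin{proof}
Let $\Sigma=\{|x|=a\}$. Expand $u^i(a\hat x)=\sum_{n\ge0}S_n(\hat x)$ in spherical harmonics. By the Jacobi--Anger expansion, $(\sup|S_n|)^{1/n}\to0$. Put
\[
v(r\hat x)=\sum_{n\ge0}\Big(\frac ar\Big)^{m/2-1}\frac{H^{(1)}_{n+m/2-1}(kr)}{H^{(1)}_{n+m/2-1}(ka)}\,S_n(\hat x).
\]
The radial factors are $O((a/r)^n)$, locally uniformly in $r>0$. So $v$ is a radiating solution in $\R^m\setminus\{0\}\supset D^e$, and $v=u^i$ on $\Sigma$. For $\alpha\in\R$, the admissible wave $u^i+(e^{i\alpha}-1)v$ equals $e^{i\alpha}u^i$ on $\Sigma$.
\end{proof}

The second example shows that Theorems \ref{thm:ell} and \ref{thm:circ} do not extend to all analytic surfaces, even to strictly convex ones far from the obstacle.

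\begin{theorem}\label{thm:pert}
Let $\Sigma$ be a sphere whose closed ball lies in $D^e$. Every $C^\infty$ neighborhood of $\Sigma$ contains a closed real analytic hypersurface on which two distinct admissible waves have the same modulus.
\end{theorem}

\begin{proof}
Let $\Sigma=\{|x|=a\}$, and let $B$ be a slightly larger concentric ball with $\ov B\subset D^e$. We use the standard Runge argument. Let $\kappa\in\{-ik,k\}$, and suppose that $\varphi\in L^2(B)$ annihilates all the functions $\Psi_\kappa(|\cdot-y|)$, $y\in D$. The potential of $\varphi$ vanishes in $D$, and hence outside $\ov B$. Integration by parts shows that $\varphi$ annihilates every solution of $\Delta v=\kappa^2v$ in $\R^m$. Thus every such solution is a limit in $L^2(B)$ of linear combinations of point sources in $D$. By interior estimates, the convergence holds with all derivatives near $\Sigma$.

Let $j$ and $p$ be the real radial solutions in $\R^m$ of the Helmholtz and the modified Helmholtz equation, respectively, with $j(0)=p(0)=1$. Then $p>0$, and $j/p$ is a nonconstant analytic function of $r$. After an arbitrarily small change of $a$, we have $(j/p)'(a)\ne0$. So $q=p(a)j-j(a)p$ vanishes on $\Sigma$ with nonzero normal derivative.

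Choose admissible waves $u_\pm$ whose Helmholtz parts approximate $\pm p(a)j-u^i$ and whose modified Helmholtz parts approximate $(1\mp j(a))p$. Then $u_\pm$ approximates $p\pm q$ near $\Sigma$, so $u_+\ne u_-$. The real analytic function $|u_+|^2-|u_-|^2$ approximates $4pq$ with all derivatives. By the implicit function theorem, its zero set near $\Sigma$ is a closed real analytic hypersurface, as close to $\Sigma$ as we wish.
\end{proof}

\section{Conclusion}\label{s6}

We have shown that the open set in the phase retrieval theorem of \cite{CX} can be replaced by a small piece of one ellipsoid, with the same single plane wave and at every frequency. The deciding condition concerns the position of the center, and it is exact for circles and for spheres with a convex obstacle. The method also covers small algebraic surfaces and hyperplanes.

Three questions remain open. For $m\ge3$ we have not treated spheres whose center lies in $\conv\ov D\setminus\ov D$. The proofs rest on analytic continuation, and they give no stability estimate. Finally, although the phase is recovered for each incident direction separately, Theorem \ref{thm:inv} uses all directions to identify the obstacle.

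\end{document}
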